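\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\GG}{\mathfrak{G}}
\newcommand{\sat}{\vDash}

\begin{document}
\title{A Short Proof of the Comparison Theorem for Linear Contracts on Perturbed Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A contract on a noisy component must hold for every realization of the noise. Sharf, Besselink and Johansson removed this quantifier for discrete-time linear time-invariant systems with bounded additive noise, and contracts given by time-invariant linear inequalities. They showed that such a system satisfies a contract exactly when its noise-free version satisfies an explicitly tightened one. We give a shorter proof of this theorem in full generality, in which each tightening term is read off from the response to a single noise sample. We then turn to their verification algorithm for strictly stable systems. After two small changes to the algorithm, we prove its correctness directly by looking at the first violation of a guarantee. Two examples show that the printed algorithm, without these changes, can accept a system that violates its contract.
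\end{abstract}

\section{Introduction}
An assume/guarantee contract says what a component may expect of its input and what it must deliver in return. To verify a contract for a physical component, one has to cover all admissible inputs, all times, and all values of the noise. For linear systems and linear contracts, the main theorem of Sharf, Besselink and Johansson \cite[Theorem~4]{SBJ} disposes of the noise at no loss, by subtracting explicit margins from the guarantees. We call it the \emph{comparison theorem}. This paper gives a short, self-contained proof of it.

\subsection{Background and Related Work}
Contracts originate in software engineering \cite{Meyer} and have grown into a general design method \cite{Benveniste}. Linear programs for checking them on noise-free linear time-invariant (LTI) systems were introduced in \cite{SBMZJ}, using the $k$-induction method of model checking \cite{Sheeran}. Noise and contracts of arbitrary depth were added in \cite{SBJ}, and networks of contracts in \cite{Composition}. The proof in \cite{SBJ} is the only earlier proof of the comparison theorem that we know.

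Trading a disturbance for tighter constraints is an older idea. For constraints on a single time instant, it was developed by Kolmanovsky and Gilbert \cite{KG} through Pontryagin differences and support functions, and used in predictive control by Chisci, Rossiter and Zappa \cite{CRZ}. A guarantee couples several instants. One could reduce to a single instant by storing past outputs in the state, but recovering the margins of \cite{SBJ} would then require the powers of the enlarged system matrix.

We borrow instead from the classical computation of the peak gain of a linear system, in which the worst case is assembled term by term from the impulse response \cite{BoydDoyle,BB}. Truncating the resulting sum and bounding its tail is also classical \cite{BB}. None of these tools is new here. Our contribution is a shorter route through them, and two corrections.

\subsection{Contributions}
Our main result is a proof of the comparison theorem with the same margins and no added hypotheses (Theorem~\ref{thm.Main}). The proof in \cite{SBJ} inserts the full noise response into the guarantee. It then interchanges a double sum with time-dependent limits, splits it in two, and reindexes each part. We also use superposition, but we switch on only one noise sample at a time. Its coefficient can be written down at once, and no double sum is formed.

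We also shorten the argument leading from this theorem to a verification algorithm for strictly stable systems. In \cite{SBJ}, that argument passes through an exact inductive characterization of satisfaction, two monotonicity properties of a two-parameter family of linear programs, a limiting contract, and a chain of refinements. We need only a first violation (Proposition~\ref{prop.Induction}) and, as in \cite{SBJ}, a geometric series (Proposition~\ref{prop.Tail}). The resulting Theorem~\ref{thm.Correct} concerns a slightly modified algorithm, because the correctness statement \cite[Theorem~5]{SBJ} fails as printed. The comparison theorem is not affected. We do not revisit the other results of \cite{SBJ}, such as those on tuning the algorithm.

Section~\ref{sec.Background} sets up systems and contracts. Section~\ref{sec.Unperturbed} treats the noise-free case. Section~\ref{sec.Perturbed} proves the comparison theorem, independently of Section~\ref{sec.Unperturbed}, and then derives the algorithm. Section~\ref{sec.Examples} contains the two counterexamples.

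\paragraph*{Notation}
Signals are indexed by $\N=\{0,1,\ldots\}$. Inequalities and suprema of vectors are taken row by row, and empty sums are zero. We write ${\rm e}_i$ for the $i$-th standard basis vector, and $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. For a matrix $L$ and a non-empty bounded set $S$, we put $h_S(L)=\sup_{s\in S}Ls$.

\section{Background}\label{sec.Background}
This section recalls the setting of \cite{SBJ}.

\subsection{Systems and Contracts}
\begin{defn}
A \emph{perturbed system} $\Sigma$ with input $d$, state $x$ and output $y$ is given by
\begin{equation}\label{eq.System}
\begin{aligned}
x(0)&\in\X_0\subseteq\R^{n_x},\\
x(k+1)&=Ax(k)+Bd(k)+E\omega(k),&\omega(k)&\in\PP,\\
y(k)&=Cx(k)+Dd(k)+F\zeta(k),&\zeta(k)&\in\RR,
\end{aligned}
\end{equation}
for $k\in\N$, where $\PP$ and $\RR$ are non-empty bounded sets. Deleting the terms $E\omega(k)$ and $F\zeta(k)$ gives the \emph{nominal system} $\hat\Sigma$.
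\end{defn}

\begin{defn}
A \emph{contract} $\C=(\D,\Omega)$ consists of a set $\D$ of inputs, the assumptions, and a set $\Omega$ of input-output pairs, the guarantees. A system $\Sigma$ \emph{satisfies} $\C$, written $\Sigma\sat\C$, if each of its trajectories with $d\in\D$ has $(d,y)\in\Omega$.
\end{defn}

\subsection{Contracts Given by Linear Inequalities}
Fix $m\in\N$ and matrices $\mathfrak A^r$ and $\GG^r=[\GG^r_d,\GG^r_y]$ for $0\le r\le m$. For $k\ge m$, we abbreviate
\begin{equation*}
G_k(d,y)=\sum_{r=0}^m\GG^r\begin{bmatrix}d(k-m+r)\\y(k-m+r)\end{bmatrix}.
\end{equation*}

\begin{defn}
Given vectors $\mathfrak a^0,\mathfrak g^0$, the corresponding \emph{LTI contract of depth $m$} has the assumptions
\begin{equation}\label{eq.Assume}
\sum_{r=0}^m\mathfrak A^rd(k-m+r)\le\mathfrak a^0
\end{equation}
and the guarantees $G_k(d,y)\le\mathfrak g^0$, both for all $k\ge m$.
\end{defn}

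\section{Unperturbed Systems}\label{sec.Unperturbed}
We begin with the finite test of \cite[Algorithm~1]{SBJ}. Let $m\ge1$, let $w,v$ be constant vectors, and consider
\begin{equation}\label{eq.Affine}
\begin{aligned}
x(k+1)&=Ax(k)+Bd(k)+w,\\
y(k)&=Cx(k)+Dd(k)+v.
\end{aligned}
\end{equation}
We want to certify $G_k(d,y)\le b$ for a given vector $b$. For $n\ge m$ and $\X\subseteq\R^{n_x}$, we optimize over the finite trajectories of \eqref{eq.Affine} on the times $0,\ldots,n$:
\begin{equation*}
\begin{aligned}
\vartheta_n(\X)=\sup~&\max_i\,{\rm e}_i^\top\big(G_n(d,y)-b\big)\\
\text{s.t. }&x(0)\in\X,\\
&\text{\eqref{eq.Assume} holds for }m\le k\le n,\\
&G_k(d,y)\le b\text{ for }m\le k<n.
\end{aligned}
\end{equation*}
An infeasible problem has value $-\infty$. For polyhedral $\X$, there is one linear program to solve for each row $i$. Given an integer $\iota\ge m-1$, the test is
\begin{equation}\label{eq.Test}
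\vartheta_n(\X_0)\le0\ \text{ for }m\le n\le\iota,\qquad\vartheta_{\iota+1}(\R^{n_x})\le0.
\end{equation}
These values are called $\theta_{n-1,n-1}$ and $\theta_{\iota+1,\iota}$ in \cite{SBJ}. The next statement is the first part of \cite[Theorem~2]{SBJ}. The usual soundness argument for $k$-induction \cite{Sheeran} applies to it directly.

\begin{prop}\label{prop.Induction}
If \eqref{eq.Test} holds, then every trajectory of \eqref{eq.Affine} with $x(0)\in\X_0$ and $d\in\D$ has $G_k(d,y)\le b$ for all $k\ge m$.
\end{prop}

\begin{proof}
Suppose that such a trajectory first violates the inequality at time $n$. If $n\le\iota$, its restriction to the times $0,\ldots,n$ shows that $\vartheta_n(\X_0)>0$. If $n>\iota$, its restriction to the times $n-\iota-1,\ldots,n$, renumbered from zero, shows that $\vartheta_{\iota+1}(\R^{n_x})>0$. Both contradict \eqref{eq.Test}.
\end{proof}

\section{Perturbed Systems}\label{sec.Perturbed}
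We now bring in the noise. We first compute the exact margin it requires at each time, and then bound these margins by a constant vector.

\subsection{Comparison with the Nominal System}
The following is the comparison theorem \cite[Theorem~4]{SBJ}.\footnote{We write suprema for the maxima of \cite{SBJ}, so they need not be attained. The lower limit $r=\ell+1$ in \eqref{eq.Tau} is misprinted there as $r=\sigma+1$.}

\begin{thm}\label{thm.Main}
Let $\Sigma$ be a perturbed system \eqref{eq.System} and let $\C=(\D,\Omega)$ be an LTI contract of depth $m$. Put $T=\sum_{r=0}^m\GG_y^rCA^r$ and, for $k\ge m$,
\begin{equation}\label{eq.Tau}
\begin{aligned}
\tau^k={}&\sum_{\ell=0}^mh_\RR(\GG_y^\ell F)+\sum_{\varsigma=0}^{k-m-1}h_\PP(TA^\varsigma E)\\
&+\sum_{\ell=0}^{m-1}h_\PP\Big(\sum_{r=\ell+1}^m\GG_y^rCA^{r-1-\ell}E\Big).
\end{aligned}
\end{equation}
Let $\C'$ have the assumptions $\D$ and the guarantees $G_k(d,y)\le\mathfrak g^0-\tau^k$ for all $k\ge m$. Then $\Sigma\sat\C$ if and only if $\hat\Sigma\sat\C'$.
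\end{thm}

\begin{proof}
Fix $d\in\D$, $x(0)\in\X_0$ and $k\ge m$. Let $\hat y$ be the nominal output and put $t=k-m$. By linearity, $G_k(d,y)$ is an affine function of the samples $\zeta(t),\ldots,\zeta(k)$ and $\omega(0),\ldots,\omega(k-1)$, with constant term $G_k(d,\hat y)$. To find the coefficient of a sample, set all other samples to zero, and recall that $G_k$ weights $y(t+r)$ by $\GG_y^r$ for $0\le r\le m$.
\begin{itemize}
\item The sample $\zeta(t+\ell)$ affects only $y(t+\ell)$, with gain $F$. Its coefficient is $\GG_y^\ell F$.
\item The sample $\omega(t+\ell)$, where $-t\le\ell<m$, affects $y(t+r)$ only for $r>\ell$, with gain $CA^{r-1-\ell}E$. Its coefficient is $\sum_{r>\ell}\GG_y^rCA^{r-1-\ell}E$. If $\ell=-1-\varsigma<0$, then all of $r=0,\ldots,m$ occur, and this equals $TA^\varsigma E$.
\end{itemize}
These are exactly the matrices in \eqref{eq.Tau}, one for each sample. The samples range over their sets independently, so in each row the supremum of the sum is the sum of the suprema:
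\begin{equation*}
\sup_{\omega,\zeta}G_k(d,y)=G_k(d,\hat y)+\tau^k.
\end{equation*}
Now $\Sigma\sat\C$ says that the left side is at most $\mathfrak g^0$ for all such $d$, $x(0)$ and $k$, and $\hat\Sigma\sat\C'$ says the same of the right side.
\end{proof}

\begin{rem}
The proof does not use stability of $A$, convexity of $\PP$ or $\RR$, or the form of $\D$. Since $d$ and $x(0)$ are fixed throughout, it also allows $\X_0$ to depend on $d(0)$, as in \cite[Remark~1]{SBJ}.
\end{rem}

\subsection{Constant Margins through Truncation}
The test \eqref{eq.Test} needs a right-hand side that does not depend on $k$. As in \cite{SBJ}, assume that $A$ is strictly stable, and fix $N_0\ge1$ with $q=\|A^{N_0}\|<1$. For each row $i$, put
\begin{equation*}
\gamma_i=\|T^\top{\rm e}_i\|\,\|E\|\sup_{\omega\in\PP}\|\omega\|,\qquad
c_i=\frac{\gamma_i}{1-q}\sum_{j=0}^{N_0-1}\|A^j\|.
\end{equation*}
Given $\epsilon>0$, let $N_i$ be the least positive multiple of $N_0$ with $c_iq^{N_i/N_0}\le\epsilon$, and define
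\begin{equation}\label{eq.TauBar}
\bar\tau_i=\epsilon+\max_{m\le k\le m+N_i}\tau_i^k.
\end{equation}
For a fixed system and contract, $N_i=O(\log(1/\epsilon))$ as $\epsilon\to0$.

\begin{prop}\label{prop.Tail}
If $\|A^{N_0}\|<1$, then $\bar\tau_i-\epsilon\le\sup_{k\ge m}\tau_i^k\le\bar\tau_i$ for every $i$.
\end{prop}

\begin{proof}
By \eqref{eq.TauBar}, we only need $\tau_i^k-\tau_i^{m+N_i}\le\epsilon$ for $k>m+N_i$. This difference is a sum of terms ${\rm e}_i^\top h_\PP(TA^\varsigma E)$ with $\varsigma\ge N_i$. Write $\varsigma=aN_0+j$, with integers $a\ge N_i/N_0$ and $0\le j<N_0$. The term is then at most $\gamma_iq^a\|A^j\|$. Summing over all such $a$ and $j$ gives $c_iq^{N_i/N_0}\le\epsilon$.
\end{proof}

Using $\bar\tau$ as the margin leads to Algorithm~\ref{alg.Verify}.

\begin{algorithm}[h]
\caption{Verification with Constant Margins}\label{alg.Verify}
{\bf Input:} A system \eqref{eq.System} with $\|A^{N_0}\|<1$, an LTI contract of depth $m\ge1$, a number $\epsilon>0$, and an integer $\iota\ge m-1$.\\
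{\bf Output:} True or false.
\begin{algorithmic}[1]
\State Compute $\bar\tau$ from \eqref{eq.Tau} and \eqref{eq.TauBar}.
\State Put $b=\mathfrak g^0-\bar\tau$, $w=0$ and $v=0$.
\State {\bf Return} true if \eqref{eq.Test} holds, and false otherwise.
\end{algorithmic}
\end{algorithm}

\subsection{Properties of Algorithm~\ref{alg.Verify}}
Correctness is now immediate.

\begin{thm}[Correctness]\label{thm.Correct}
Let $\Sigma$ be a perturbed system with $\|A^{N_0}\|<1$, and let $\C$ be an LTI contract of depth $m\ge1$. If Algorithm~\ref{alg.Verify} returns true, then $\Sigma\sat\C$.
\end{thm}

\begin{proof}
By Propositions~\ref{prop.Induction} and~\ref{prop.Tail}, every nominal trajectory with $d\in\D$ has $G_k(d,\hat y)\le\mathfrak g^0-\bar\tau\le\mathfrak g^0-\tau^k$ for all $k\ge m$. Hence $\hat\Sigma\sat\C'$, and Theorem~\ref{thm.Main} applies.
\end{proof}

As in \cite{SBJ}, the answer false is inconclusive.

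\begin{rem}\label{rem.Changes}
Algorithm~3 of \cite{SBJ} takes $\iota=\max\{m,\nu\}-1$, where $\nu$ is the observability index. Theorem~\ref{thm.Correct} covers this choice. In place of $\bar\tau_i$, that algorithm uses
\begin{equation}\label{eq.Printed}
\begin{aligned}
\tau_i^\epsilon&=\epsilon+\tau_i^{m+N(\epsilon,i)},\\
N(\epsilon,i)&=\max\big\{\lceil N_0\log_{1/q}(c_i/\epsilon)\rceil,N_0\big\}.
\end{aligned}
\end{equation}
We have thus made two changes. First, \eqref{eq.TauBar} takes the largest computed margin rather than the last. This makes no difference if $0\in\PP$, since $\tau^k$ is then non-decreasing in $k$. Second, $N_i$ is $N(\epsilon,i)$ rounded up to a multiple of $N_0$, which adds fewer than $N_0$ terms per row.
\end{rem}

\section{Examples}\label{sec.Examples}
We show that neither change in Remark~\ref{rem.Changes} can simply be dropped. Both examples have $m=1$, no restriction on the input, $C=I$, and $B$, $D$, $F$ equal to zero. We take $\GG^0=[0,I]$ and $\GG^1=0$. The contract then asks for $x(t)\le\mathfrak g^0$ at all $t\in\N$, and we have $T=I$ and $\tau^k=\sum_{\varsigma=0}^{k-2}h_\PP(A^\varsigma E)$. For any $\iota\ge1$, the nominal system passes the test \eqref{eq.Test} provided that
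\begin{equation}\label{eq.Invariant}
\text{the set }\{x:x\le b\}\text{ contains }\X_0\text{ and is }A\text{-invariant}.
\end{equation}

To make the rule of \cite{SBJ} select $\iota\ge1$, we append a decoupled state $z\in\R^3$ with $z(0)=0$ and $z(k+1)=\frac14[z_2(k),z_3(k),0]^\top$. We add $z_1$ as an output that the guarantees ignore. This gives $\nu\ge2$. In both examples it leaves the margins and all norms entering $c_i$ and $q$ unchanged, so we omit $z$ below.

\subsection{Noise Sets without the Origin}
Let $A=\frac12$, $E=1$, $\PP=\{-1\}$, $\X_0=\{1\}$ and $\mathfrak g^0=0$. With $N_0=1$ and $\epsilon=\frac12$, we get $c_1=2$, and \eqref{eq.Printed} gives $N(\epsilon,1)=2$ and $\tau^\epsilon=\frac12-1-\frac12=-1$. Thus $b=\mathfrak g^0-\tau^\epsilon=1$ satisfies \eqref{eq.Invariant}, and \cite[Algorithm~3]{SBJ} returns true. Yet $x(0)=1$ violates the contract.

The condition $0\in\PP$ is mentioned in the discussion of \cite[Section~IV-B]{SBJ}, but it is not among the hypotheses of \cite[Theorem~5]{SBJ}.

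\subsection{Rounding the Truncation Index}
Let $\PP=[-1,1]$, $\X_0=\{0\}$ and
\begin{equation*}
A=\begin{bmatrix}0&1\\ \frac1{16}&0\end{bmatrix},\qquad E=\begin{bmatrix}0\\1\end{bmatrix}.
\end{equation*}
Here $\|A\|=1$ and $A^2=\frac1{16}I$, so $N_0=2$ gives $q=\frac1{16}$ and $c_1=c_2=\frac{32}{15}$. For $\epsilon=\frac1{30}$, we get $N(\epsilon,i)=2\log_{16}64=3$, whereas $N_i=4$. The vectors $A^\varsigma E$ for $\varsigma=0,1,2,3$ are ${\rm e}_2$, ${\rm e}_1$, $\frac1{16}{\rm e}_2$ and $\frac1{16}{\rm e}_1$. Hence
\begin{equation*}
\tau^\epsilon=\big[\,1+\tfrac1{30},\ \ 1+\tfrac1{16}+\tfrac1{30}\,\big]^\top.
\end{equation*}
Choose $\mathfrak g^0=\tau^\epsilon$. Then $b=0$ satisfies \eqref{eq.Invariant}, because $A$ has non-negative entries, and \cite[Algorithm~3]{SBJ} returns true. However, the noise $\omega\equiv1$ gives $x_1(4)=1+\frac1{16}>\mathfrak g_1^0$.

The cause lies in the proof of \cite[Proposition~2]{SBJ}, where a geometric series is started at the index $N(\epsilon,i)/N_0$, which need not be an integer.

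\section{Conclusions}
For LTI contracts and LTI systems with bounded additive noise, each term in the margin of \cite{SBJ} is the worst effect of one noise sample. Computing these effects separately proves the comparison theorem in a few lines. For strictly stable systems, a first-violation argument and a geometric series then prove the verification algorithm correct, provided that it truncates at a multiple of $N_0$ and keeps the largest margin computed.

\end{document}
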